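\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NE}{\mathrm{SW(NE)}}
\newcommand{\OPT}{\mathrm{SW(OPT)}}
\newcommand{\TR}{\mathrm{SW(TR)}}
\newenvironment{pfof}[1]{\begin{proof}[\textbf{Proof of #1}]}{\end{proof}}

\title{First- and Second-Order Efficiency Bounds for Large Walrasian Auctions,
with and without Gross Substitutes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cole and Tao proved that uncertain supply makes the equilibria of large Walrasian
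auctions nearly efficient, when bidders have gross substitutes valuations and want at most
$k$ items each. This paper asks how fast the loss vanishes, and whether gross substitutes
are needed. For valuations with complements we use a \emph{lottery mechanism}, which withholds
$O(k)$ copies of each of the $m$ goods and posts linear programming prices. We consider two settings.
\begin{itemize}
\item General supply: Given the supplies of the other goods, no supply level has probability
above $1/L$. Then the loss is $O(km/L)$ times the sum of the bidders' expected largest values.
For Walrasian mechanisms this removes a logarithm and a factor $\binom{k+1+m}{m}$ from the earlier
bound, and it is tight for $k\ge2$. The lottery mechanism obeys the same bound for arbitrary monotone valuations.
\item Regular supply: In addition, the supplies are independent, and outside a tail event they
exceed $\ell$ and have slowly varying probabilities. Then, up to a tail term, the English and Dutch mechanisms lose
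only an $O(k^2/(\ell L))$ fraction of the welfare. For $N$ gross substitutes
bidders and $B(N,\frac12)$ supplies with $N$ large, the earlier $O(\log N/\sqrt N)$
improves to $O(k^2N^{-3/2})$, which is tight for the English mechanism when $k\ge2$.
For arbitrary monotone valuations, the lottery mechanism obeys $m$ times these bounds
relative to its truthful outcome.
\end{itemize}
\end{abstract}

\section{Introduction}

How much welfare does strategic bidding destroy in a large auction?
A Walrasian mechanism collects bids, finds item prices that clear the declared market, and gives
each bidder a bundle she demands at those prices. Size alone does not make its equilibria efficient,
but size together with uncertainty about the supply does.

This was shown by Cole and Tao~\cite{CT}. Suppose that there are $N$ bidders and $m$ goods, that valuations and bids are
gross substitutes, that each bidder wants at most $k$ items, and that no supply level has conditional probability above $1/L$.
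Let $\zeta$ bound each bidder's expected value for each single item, and let $\rho N$ be the optimal welfare.
Their main theorem says that an equilibrium loses at most the fraction
\begin{equation}\label{eq:CT}
\frac{3k(k+1)\zeta m}{\rho}\,Y\Big\lceil\log_2\frac1Y\Big\rceil,
\qquad\text{where } Y=\frac{2m^2}{L}\binom{k+1+m}{m},
\end{equation}
of the optimal welfare. With independent $B(N,\frac12)$ supplies and constant $k,m,\zeta,\rho$, this is $O(\log N/\sqrt N)$.

\paragraph{General Supply}
Under the same hypotheses, we replace~\eqref{eq:CT} by $O(k^2m^2\zeta/(\rho L))$.
The proof uses only the monotonicity and concavity of the fractional optimum.
Thus it also covers arbitrary monotone valuations, once the mechanism is adapted to the
possible absence of a Walrasian equilibrium. The adapted mechanism withholds $O(k)$ copies of each good and allocates by lottery.
It still charges one price per good, and still gives every bidder a demanded bundle.

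\paragraph{Regular Supply}
A bound of order $1/L$ charges every bidder for her influence on prices.
Our main result is that for the English and Dutch mechanisms almost all of these charges cancel,
provided the supplies are independent and their probabilities vary slowly outside a tail event.
Up to a tail term, the relative loss is then $O(k^2/(\ell L))$, where $\ell$ is a lower bound on the typical supply.
This rate involves none of $m$, $\zeta$ and $\rho$.
For binomial supplies and large $N$ it is $O(k^2N^{-3/2})$. So with bounded values and fixed $k$ and $m$,
even the \emph{total} loss of all $N$ bidders tends to zero.
With an extra factor of $m$, the same rate bounds the cost of strategizing in the lottery mechanism, for arbitrary monotone valuations.

The pricing rule matters here. We exhibit another Walrasian mechanism that loses an
$\Omega(N^{-1/2})$ fraction of the welfare under binomial supply.

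\paragraph{Roadmap}
Section~\ref{sec:prelim} defines the model and Section~\ref{sec:results} states the results.
Sections~\ref{sec:general} and~\ref{sec:regular} prove the two upper bounds.
The appendix contains a rounding lemma, the binomial calculation and the lower bounds.

\subsection{Related Work}

The closest work is~\cite{CT}, from which we take the model, and also the idea of truncating prices and
telescoping them along each supply coordinate. It extends the single-good analysis of Swinkels~\cite{Sw}.
Babaioff et al.~\cite{BLNP} proved constant bounds on the Price of Anarchy (PoA) of Walrasian mechanisms of any size, under restrictions on overbidding.
Feldman et al.~\cite{FILRS} obtained an $O(1/\sqrt N)$ loss for simultaneous uniform price auctions with general valuations
when bidders arrive at random. They also showed that random supply does not suffice in that format.
Hartline et al.~\cite{HSV} recently studied first-price auctions with large supply and unit demand.

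Second-order rates are known for double auctions of a single good.
Rustichini et al.~\cite{RSW} proved a relative loss of $O(N^{-2})$ with unit demands, and Cripps and Swinkels~\cite{CS}
obtained nearly this rate with multi-unit demands. Both rely on regularity of the value distributions.
Our regularity condition concerns only the supply, and we allow many goods.

Implementing a fractional allocation of small bundles by a lottery that nearly respects the supply is due to
Nguyen et al.~\cite{NPV}; our lottery mechanism is built on their idea.
Milgrom and Watt~\cite{MW} gave an asymptotically incentive compatible linear pricing mechanism for nonconvex markets.
The first inequality in~\eqref{eq:welfare} below is a case of their Bound-Form First Welfare Theorem.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions for Large Auctions}

We write $|x|$ for the $\ell_1$ norm and $e_j$ for the $j$-th unit vector.

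\begin{definition}
An auction has $N$ bidders, $m$ goods and a demand bound $k$. The bundles are
$X=\{x\in\mathbb Z_+^m:|x|\le k\}$. Valuations $v_i$ and bids $b_i$ are monotone functions
$X\to\mathbb R_+$ that vanish at $0$, and utilities are quasi-linear.
The vector $n\in\mathbb Z_+^m$ of supplies is random and independent of the valuations and bids.
The auction has \emph{largeness} $L$ if $\Pr[n_j=t\mid n_{-j}]\le1/L$ for all $j$, $t$ and $n_{-j}$.
\end{definition}

Let $\bar v_i=\max_xv_i(x)$ and $V=\E\sum_i\bar v_i$; we assume $V<\infty$.
For prices $p\ge0$ let $v_i^*(p)=\max_x[v_i(x)-p\cdot x]$, and define $b_i^*$ likewise.
A \emph{lottery} $z$ is a random bundle, and $\bar z$ is its mean. For $s\in\mathbb R_+^m$,
linear programming duality gives
\begin{equation}\label{eq:LP}
W_b(s):=\max\Big\{\sum_i\E\, b_i(z_i):\sum_i\bar z_i\le s\Big\}
=\min_{p\ge0}\Big[p\cdot s+\sum_ib_i^*(p)\Big].
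\end{equation}
We set $W_b=-\infty$ outside $\mathbb R_+^m$. This function is nondecreasing, concave and polyhedral.
If $(z,p)$ is an optimal pair, then $p$ is a supergradient of $W_b$ at $s$, every bundle in the support of $z_i$
maximizes $b_i(x)-p\cdot x$, and $p\cdot\sum_i\bar z_i=p\cdot s$.
A Walrasian equilibrium is an optimal pair with deterministic $z_i$~\cite{BM}.

\subsection{The Mechanisms}

Each mechanism chooses an \emph{offered supply} $s$ and an optimal pair $(z,p)$ for~\eqref{eq:LP}.
Bidder $i$ receives a bundle distributed as $z_i$ and pays for it at prices $p$. All selection rules are measurable.

A \emph{Walrasian mechanism} takes $s=n$ and outputs a Walrasian equilibrium.
Whenever we speak of such a mechanism, valuations and bids are gross substitutes.
Here copies count as separate items, and a set of more than $k$ items is worth as much as its best subset of size $k$.
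We need only the following consequences.

\begin{fact}[\cite{GS,Mu,AM}]\label{fact:GS}
For gross substitutes bids, a Walrasian equilibrium exists at every $n\in\mathbb Z_+^m$.
The smallest Walrasian prices are $p_j=W_b(n+e_j)-W_b(n)$. When all supplies are positive, the largest are
$p_j=W_b(n)-W_b(n-e_j)$. If $v_i$ is gross substitutes, then $v_i^*$ is a submodular function of the prices.
\end{fact}

The \emph{English} and \emph{Dutch} mechanisms use the smallest and largest prices respectively, with any rule for breaking ties between allocations.

The \emph{lottery mechanism} allows all monotone valuations and bids. It draws independent $\theta_j$ with
density $(1-|\theta|)^+$, offers $s_j=(n_j-2k-1+\theta_j)^+$, and selects any optimal pair.
Either $s_j=0$ or $s_j\le n_j-2k$, so the next lemma shows that it is feasible.
Nguyen et al.~\cite{NPV} prove a sharper version.

\begin{lemma}\label{lem:round}
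Lotteries with $\sum_i\bar z_i\le s$ can be coupled so that they always use at most $s_j+2k$ copies of each good $j$,
and no copy if $s_j=0$.
\end{lemma}

\subsection{Equilibria and Regret Minimization}

We call a joint distribution of $(v,b)$ an \emph{equilibrium} if no bidder increases her expected utility by
always bidding truthfully. This includes Nash and coarse correlated equilibria, and Bayes-Nash equilibria with correlated valuations.
Overbidding is unrestricted.

We write $\NE$ for the expected welfare of an arbitrary equilibrium, $\OPT$ for the expected optimal welfare, and
$\TR=\E\,W_v(s)$ for the expected welfare under truthful bids. For Walrasian mechanisms $\TR=\OPT$.
The PoA is the worst ratio $\OPT/\NE$.

If the gains from truthful bidding sum to at most $\epsilon$, the proofs of Theorems~\ref{thm:general}
and~\ref{thm:regular} give the same bounds with a further loss of $2\epsilon$. This covers the average welfare of regret minimizing bidders.

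\section{Our Results}\label{sec:results}

\subsection{Result for General Supply}

\begin{theorem}\label{thm:general}
Consider an auction with largeness $L$. For any Walrasian mechanism with gross substitutes valuations and bids,
and for the lottery mechanism with arbitrary monotone valuations and bids,
\[
\NE\ \ge\ \OPT-\frac{136\,km}{L}\,V .
\]
\end{theorem}

Gross substitutes valuations are subadditive, so $\bar v_i\le k\sum_jv_i(e_j)$.
Under the hypotheses of~\eqref{eq:CT} we thus have $V\le km\zeta N$, and the relative loss is at most $136k^2m^2\zeta/(\rho L)$.

\subsection{Results for Regular Supply}

Throughout, $K=100k$.

\begin{assumption}[Regular Supply]\label{ass:reg}
The $n_j$ are independent, and there are finite integer intervals $I_j\subseteq[\ell,\infty)$ such that:
\begin{enumerate}[i.]
\item $\Pr[n_j=t]$ is positive on $I_j$, and its values at consecutive points of $I_j$ differ by a factor of at most $1+\frac1{2K}$;
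\item with probability at least $1-\delta$, both $n_j-2K$ and $n_j+2K$ lie in $I_j$ for every $j$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:regular}
There is an absolute constant $C$ such that the following hold in every auction with largeness $L$ that satisfies Assumption~\ref{ass:reg}.
\begin{enumerate}[i.]
\item For the English and Dutch mechanisms with gross substitutes valuations and bids, if $\ell\ge Ck$ then
\[
\NE\ge\Big(1-\frac{Ck^2}{\ell L}\Big)\OPT-2\delta V .
\]
\item For the lottery mechanism with arbitrary monotone valuations and bids, if $\ell\ge Ckm$ then
\[
\NE\ge\Big(1-\frac{Cmk^2}{\ell L}\Big)\TR-2\delta V
\quad\text{and}\quad
\TR\ge\Big(1-\frac{4k}{\ell}\Big)\OPT-\delta V .
\]
\end{enumerate}
\end{theorem}

In part (ii), the first inequality bounds the cost of strategizing. The second bounds the cost of withholding items, which may be the larger of the two.

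\begin{corollary}\label{cor:binom}
Let the supplies be independent with distribution $B(N,\frac12)$, and let $N\ge C'k^2\log(2km)$ for a suitable absolute constant $C'$.
For the English and Dutch mechanisms with gross substitutes valuations and bids,
\[
\NE\ge\big(1-O(k^2N^{-3/2})\big)\OPT .
\]
If also $N\ge C'km$, then for the lottery mechanism with arbitrary monotone valuations and bids,
$\NE\ge(1-O(mk^2N^{-3/2}))\TR$ and $\TR\ge(1-O(k/N))\OPT$.
\end{corollary}

Here and below, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
There are pure Nash equilibria, with gross substitutes valuations and bids, that have the following losses.
\begin{enumerate}[i.]
\item For all integers $k\ge2$, $m\ge1$ and $L\ge1$, the English mechanism can lose $\Omega(\min\{1,km/L\})\,V$
in an auction with largeness $L$.
\item For $k\ge2$, $N\ge C'k^2$ and independent $B(N,\frac12)$ supplies, the English mechanism with a suitable tie-breaking rule
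can lose $\Omega(k^2N^{-3/2})\,\OPT$.
\item For $k=m=2$, large $N$ divisible by $8$, and independent $B(N,\frac12)$ supplies, some Walrasian mechanism can lose
$\Omega(N^{-1/2})\,\OPT$.
\end{enumerate}
\end{theorem}

Thus for $k\ge2$, in the setting of Corollary~\ref{cor:binom}, the English mechanism with worst-case tie-breaking has PoA $1+\Theta(k^2N^{-3/2})$.
By part (iii), Theorem~\ref{thm:regular}(i) does not extend to all Walrasian mechanisms.

\section{Large Auctions with General Supply}\label{sec:general}

Fix $v$ and $b$. At offered supply $s$, let $p(s)$ and $z_i(s)$ be the outcome, and let $u_i(s)$ be bidder $i$'s expected utility.
Let $q_i(s)$ be the prices when she alone switches to a truthful bid; her utility is then $v_i^*(q_i(s))$. Define
\[
r_i(s)=v_i^*(p(s))-u_i(s)\ge0,\qquad R(s)=\sum_ir_i(s),\qquad \Psi(p)=\sum_iv_i^*(p).
\]
We call $r_i$ her \emph{shortfall}. The welfare at $s$ equals $\Psi(p(s))+p(s)\cdot s-R(s)$.
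It is at most $W_v(s)$, and by~\eqref{eq:LP} it is at least $W_v(s)-R(s)$. Hence
\begin{equation}\label{eq:welfare}
\NE\ge\TR-\E R,\qquad\quad R(s)\ge\Psi(p(s))+p(s)\cdot s-W_v(s).
\end{equation}
The equilibrium condition reads
\begin{equation}\label{eq:eq}
\E\,u_i\ge\E\,v_i^*(q_i)\qquad\text{for all } i.
\end{equation}
In particular $\E u_i\ge0$, so $\E R\le V<\infty$.

To bound $\E R$, we compare what a bidder could gain by taking items from a market with what she could gain if she paid
only the market's value for additional items. Fix a bidder $i$ and a \emph{reference bundle} $d\in X$, from which all gains are measured.
This section uses only $d=0$; the next uses general $d$.
For $a\in\{v_i,b_i\}$ and a concave function $H$, let
\begin{align*}
\hat a(p)&=\max_{x\in X}\,[a(x)-a(d)-p\cdot(x-d)]=a^*(p)-a(d)+p\cdot d,\\
B_{a,H}(s)&=\max_{x\in X}\,[a(x)-a(d)+H(s-x+d)-H(s)],\\
S_{a,H}(s)&=\max_{x\in X}\,[a(x)-a(d)+H(s)-H(s+x-d)].
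\end{align*}
Taking $x=d$ shows that all three are nonnegative. We will use the concave functions
\[
f(s)=W_{b_{-i}}(s-d),\qquad F(s)=W_b(s)-b_i(d),\qquad G(s)=W_{(v_i,b_{-i})}(s)-v_i(d).
\]

\begin{lemma}\label{lem:compare}
At every offered supply $s\ge2d$, with $p=p(s)$ and $q_i=q_i(s)$:
\begin{enumerate}[(a)]
\item $B_{v_i,G}\le\hat v_i(q_i)$ and $B_{b_i,F}\le\hat b_i(p)$;
\item $B_{v_i,f}\le G-f\le S_{v_i,G}$ and $F-f\le S_{b_i,F}$;
\item $\hat v_i(p)+\hat b_i(p)\le S_{v_i,f}+F-f$;
\item $\hat v_i(p)-\hat b_i(p)-r_i\le G-F\le\hat v_i(p)-\hat b_i(p)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:gap}
Let $d=0$, and let $H$ be finite, nondecreasing and concave on $\mathbb R_+^m$, and $-\infty$ elsewhere.
In an auction with largeness $L$, $\ \E_s[S_{v_i,H}-B_{v_i,H}]\le44km\,\bar v_i/L$.
\end{lemma}

\begin{pfof}{Theorem~\ref{thm:general}}
Take $d=0$, and omit the subscript $v_i$ from $S$ and $B$. By Lemma~\ref{lem:compare}(d), $F-b_i^*(p)\le G-u_i$.
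So part (c) gives $v_i^*(p)\le S_f+G-f-u_i$. Using (b) and then (a),
\begin{align*}
r_i\le S_f+(G-f)-2u_i&\le(S_f-B_f)+2S_G-2u_i\\
&\le(S_f-B_f)+2(S_G-B_G)+2\big(v_i^*(q_i)-u_i\big).
\end{align*}
Lemma~\ref{lem:gap} and~\eqref{eq:eq} yield $\E R\le132kmV/L$. By~\eqref{eq:welfare}, this settles the Walrasian case.

In the lottery mechanism $s_j\ge(n_j-4k)^+$. Lower the coordinates of $n$ to these values one at a time.
Given $n_{-j}$, step $j$ reduces $W_v$ by $\varphi(n_j)-\varphi((n_j-4k)^+)$, where $\varphi$ is nondecreasing
with values in $[0,\sum_i\bar v_i]$. These differences sum over $n_j$ to at most $4k\sum_i\bar v_i$,
and each has probability at most $1/L$. Hence $\OPT-\TR\le4kmV/L$.
\end{pfof}

\begin{pfof}{Lemma~\ref{lem:compare}}
Part (a) holds because $q_i$ and $p$ are supergradients of $G$ and $F$ at $s$.

For (b), note that
\begin{equation}\label{eq:conv}
G(s)=\max_z\,[\E v_i(z)-v_i(d)+f(s-\bar z+d)],
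\end{equation}
where $z$ ranges over lotteries. Deterministic $z$ give the first inequality.
Now let $p^0$ be a supergradient of $f$ at $s$, and let $x$ maximize $v_i(x)-p^0\cdot x$. By~\eqref{eq:conv},
\[
G(s+x-d)\le\max_z\,[\E v_i(z)-v_i(d)+f(s)+p^0\cdot(x-\bar z)]=v_i(x)-v_i(d)+f(s).
\]
Using this $x$ in $S_{v_i,G}$ gives the second inequality. The third is the same argument for $b_i$ and $F$.

For (c), weak duality in the market without bidder $i$ gives, for all $x$,
\[
f(s+x-d)\le p\cdot(s+x-2d)+\sum_{h\ne i}b_h^*(p)=F(s)-\hat b_i(p)+p\cdot(x-d).
\]
Substitute this in $S_{v_i,f}$, with $x$ attaining $\hat v_i(p)$.

For (d), the lotteries $z(s)$ and the prices $p$ are feasible for the two programs defining $W_{(v_i,b_{-i})}(s)$. Therefore
\[
u_i-b_i^*(p)=\E[v_i(z_i)-b_i(z_i)]\le W_{(v_i,b_{-i})}(s)-W_b(s)\le v_i^*(p)-b_i^*(p).
\]
Now add $b_i(d)-v_i(d)$ throughout.
\end{pfof}

\begin{pfof}{Lemma~\ref{lem:gap}}
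Write $S,B,\bar v$ for $S_{v_i,H},B_{v_i,H},\bar v_i$. As $H$ is nondecreasing, $S-B\le\bar v$.
Let $t^*$ be the power of two in $[2k,4k)$, and let $t$ range over $1,2,4,\dots,t^*$. Put
\[
g_{j,t}(s)=\min\{5\bar v,\ H(s)-H(s-te_j)\}.
\]
This lies in $[0,5\bar v]$ and is nonincreasing in $s_j$. We claim that
\begin{equation}\label{eq:tele}
S(s)-B(s)\le\sum_{j,t}\big[g_{j,t}(s)-g_{j,t}(s+te_j)\big].
\end{equation}
Let $x$ attain $S(s)$; we may assume $x\neq0$. Since $S(s)\ge0$, we have $H(s+x)-H(s)\le\bar v$.
For each $j$ with $x_j>0$, let $t_j$ be the largest $t$ with $H(s+te_j)-H(s)\le4\bar v$; note that $t=1$ qualifies.

We check that $\sum_jx_j/t_j\le1$. The goods with $t_j=t^*$ contribute at most $\frac12$.
Suppose the others contribute more than $\frac12$. Give them weights $0\le\alpha_j\le x_j/(2t_j)$ that sum to $\frac14$.
Then $x\ge\sum_j\alpha_j\,2t_je_j$, so monotonicity and concavity give
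\[
H(s+x)-H(s)\ge\sum_j\alpha_j\,[H(s+2t_je_j)-H(s)]>\bar v,
\]
a contradiction.

Thus $x$ lies in the convex hull of $0$ and the points $t_je_j$.
The function $\Delta(y)=2H(s)-H(s+y)-H(s-y)$ is convex and nonnegative, and $\Delta(0)=0$.
Hence $S-B\le\Delta(x)\le\Delta(t_je_j)$ for some $j$. By the choice of $t_j$,
\[
g_{j,t_j}(s)-g_{j,t_j}(s+t_je_j)\ge\min\{\bar v,\Delta(t_je_j)\}\ge S-B,
\]
which proves~\eqref{eq:tele}.

The event that some $n_j\le2k+1$ has probability at most $4km/L$, so it contributes at most $4km\bar v/L$.
Outside it, and given $\theta$ in the lottery case, $s$ is a fixed translate of $n$.
For fixed $n_{-j}$, the $(j,t)$ term of~\eqref{eq:tele} telescopes over $n_j$ to at most $5t\bar v$.
So it contributes at most $5t\bar v/L$ in expectation. The values of $t$ sum to less than $8k$, and the lemma follows.
\end{pfof}

\noindent{\bf Remark} With $d=0$, the argument uses the demand bound only for the true valuations.
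So for Walrasian mechanisms, Theorem~\ref{thm:general} remains valid if bids and allocations range over a larger finite set of bundles.

\section{Large Auctions with Regular Supply}\label{sec:regular}

By~\eqref{eq:eq},
\begin{equation}\label{eq:start}
\E R\le\sum_i\E\,[v_i^*(p)-v_i^*(q_i)].
\end{equation}
We will bound the right side by $\frac12\E R$ plus a small error.
To do so, we take as bidder $i$'s reference bundle the one she receives at a random nearby supply.
Her influence on prices can then be charged to a small multiple of her shortfall and to the change in her allocation.
Summed over the bidders, the changes in allocation are controlled by the change in supply, however many bidders there are.

We treat both parts of Theorem~\ref{thm:regular} together. We may assume $\delta\le\frac12$, as otherwise the bounds on $\NE$ are trivial.
\begin{itemize}
\item In part (i), let $\gamma=1$ and $Q_j=I_j$. Integrals denote sums over the integer lattice,
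and $\nabla_j$ is the forward (English) or backward (Dutch) difference in coordinate $j$.
\item In part (ii), let $\gamma=m$, and let $Q_j$ be the real interval spanned by $I_j-(2k+1)$.
Integrals are Lebesgue integrals, and $\nabla_j$ is the partial derivative.
On $Q_j$, the density of $s_j$ is a translate of the linear interpolation of the probabilities of $n_j$.
\end{itemize}
Let $Q=\prod_jQ_j$. In both cases, for all bids, $p_j=\nabla_jW_b$ almost everywhere on $Q$. This follows from
Fact~\ref{fact:GS} in (i), and from the almost everywhere differentiability of concave functions in (ii).
Each $Q_j$ has length at least $4K$ and lies in $[\ell/2,\infty)$, and $\ell/2\ge2k$.

Let $\nu=\prod_j\nu_j$ be the density of $s$ conditioned on $s\in Q$.
Then $\nu_j\le2/L$, and $\log\nu_j$ is $\frac1{2K}$-Lipschitz on $Q_j$.
For $s\in Q$, let $D(s)$ be the least distance from a coordinate $s_j$ to an endpoint of $Q_j$.
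Define the cutoff $\omega(s)=\min\{1,D(s)/K\}$, with $\omega=0$ outside $Q$.
It is $\frac1K$-Lipschitz, and $\Pr[\omega(s)<1]\le\delta$ for the unconditioned supply.

The nearby supply is generated as follows. Draw $s\sim\nu$. Put $y=s+\xi$, where the $\xi_j$ are independent with density
proportional to $e^{-|t|/K}$, on $\mathbb Z$ or $\mathbb R$ as appropriate.
Let $\nu_y$ be the conditional density of $s$ given $y$, and draw a second sample $c$ from $\nu_y$.
The pair $(s,c)$ is exchangeable, and the pairs $(s_j,c_j)$ are independent of one another.

\begin{lemma}\label{lem:local}
For all $v$, $b$, $i$ and $y$, and every reference bundle $d$,
\[
\int\nu_y\,\omega\,\big[v_i^*(p)-v_i^*(q_i)\big]\le\frac{13k}K\int\nu_y\,\big[\hat v_i(p)+\hat b_i(p)+r_i\big].
\]
\end{lemma}

\begin{lemma}\label{lem:cov}
For all $v$ and $b$, the quantity $\Gamma=\E_{s,c}[(p(s)-p(c))\cdot(c-s)]$ satisfies
\[
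\Gamma\le O\Big(\frac{\gamma k^2}{\ell L}\Big)\,\E_\nu W_v+O\Big(\frac{\gamma k}{\ell}\Big)\,\E_\nu R .
\]
\end{lemma}

\begin{pfof}{Theorem~\ref{thm:regular}}
Fix $v$ and $b$. Draw bidder $i$'s reference bundle $d$ from her lottery $z_i(c)$.
Given $y$, it is independent of $s$, so Lemma~\ref{lem:local} can be averaged over $d$ and $y$.
Given $s$ and $c$, the mean of $\hat v_i(p(s))$ is
\[
A_i(s,c)=v_i^*(p(s))-\E v_i(z_i(c))+p(s)\cdot\bar z_i(c).
\]
Let $\eta_i=(p(s)-p(c))\cdot(\bar z_i(c)-\bar z_i(s))$. Expanding the definitions gives
\[
A_i(s,c)+A_i(c,s)=r_i(s)+r_i(c)+\eta_i .
\]
By exchangeability, $\E\,\hat v_i(p(s))=\E_\nu r_i+\frac12\E\eta_i$.
The same calculation for $b_i$, whose shortfall is zero, gives $\E\,\hat b_i(p(s))=\frac12\E\eta_i$.
At each of $s$ and $c$ the lotteries are feasible and exhaust the goods of positive price. Hence
$\sum_i\eta_i\le(p(s)-p(c))\cdot(c-s)$. Summing Lemma~\ref{lem:local} over the bidders, we obtain
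\[
\E_\nu\Big[\omega\sum_i\big(v_i^*(p)-v_i^*(q_i)\big)\Big]\le0.13\,(2\E_\nu R+\Gamma)
\le\tfrac12\E_\nu R+O\Big(\frac{\gamma k^2}{\ell L}\Big)\E_\nu W_v .
\]
The last step uses Lemma~\ref{lem:cov} and $\ell\ge C\gamma k$, with $C$ large enough.

Multiply by $\Pr[s\in Q]$ to remove the conditioning; recall that $R$ and $W_v$ are nonnegative.
Since $v_i^*(p)-v_i^*(q_i)\le\bar v_i$, removing $\omega$ costs at most $\delta\sum_i\bar v_i$.
Averaging over $(v,b)$ and using~\eqref{eq:start} gives
\[
\E R\le\tfrac12\E R+O\Big(\frac{\gamma k^2}{\ell L}\Big)\TR+\delta V .
\]
As $\E R$ is finite, both bounds on $\NE$ follow from~\eqref{eq:welfare}.

Finally, in the lottery mechanism $s\ge(1-4k/\ell)\,n$ with probability at least $1-\delta$.
In that event $W_v(s)\ge(1-4k/\ell)W_v(n)$ by concavity. Since always $W_v(n)\le\sum_i\bar v_i$, the bound on $\TR$ follows.
\end{pfof}

\subsection{The Influence of One Bidder}

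The proof of Lemma~\ref{lem:local} rests on the next lemma, which bounds $S$ by a rearrangement of $B$.
Its proof is a non-crossing argument of the kind used in optimal transport~\cite{Mc}.

\begin{lemma}\label{lem:inject}
Let $a\in\{v_i,b_i\}$ and $H\in\{f,F,G\}$. For $s\ge2d$, let $x(s)$ be the lexicographically first maximizer in $S_{a,H}(s)$,
and put $\alpha(s)=s+x(s)-d$. Then $S_{a,H}(s)\le B_{a,H}(\alpha(s))$, and $\alpha$ is injective.
\end{lemma}

\begin{proof}
For the inequality, use $x(s)$ in $B_{a,H}(\alpha(s))$.
Suppose that $\alpha(s)=\alpha(s')=t$, and let $x=x(s)$ and $x'=x(s')$. By optimality,
\[
a(x)-H(t)\ge a(x')-H(t+x'-x),\qquad a(x')-H(t)\ge a(x)-H(t+x-x').
\]
Their sum is $H(t+x'-x)+H(t+x-x')\ge2H(t)$, and concavity gives the reverse inequality.
So both are equalities, and $x$ and $x'$ are maximizers at both $s$ and $s'$.
The lexicographic rule forces $x=x'$, and hence $s=s'$.
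\end{proof}

As $\alpha$ is injective and is a translation on each of finitely many measurable pieces, it preserves measure. Also $|\alpha(s)-s|\le2k$.

\begin{pfof}{Lemma~\ref{lem:local}}
Let $w=\omega\nu_y$, and let $w^-(s)=\min\{w(s+x):x\in\mathbb Z^m,\ |x|\le4k\}$.
On $Q$ we have $\nu_y(s)\propto\nu(s)e^{-|y-s|/K}$, so $\log\nu_y$ is $\frac3{2K}$-Lipschitz there.
The cutoff $\omega$ is $\frac1K$-Lipschitz and vanishes on the boundary of $Q$. Therefore
\begin{equation}\label{eq:w}
0\le w-w^-\le\frac{10k}K\,\nu_y .
\end{equation}
For the same reasons, the forward and backward differences of $w$ in case (i), and its partial derivatives in case (ii),
are at most $\frac3K\nu_y$ in absolute value. We bound the two terms of
\[
v_i^*(p)-v_i^*(q_i)=\big[\hat v_i(p)-\hat v_i(q_i)\big]+d\cdot(q_i-p)
\]
separately.

\emph{The first term.} Let $\alpha_1,\alpha_2,\beta$ be the maps of Lemma~\ref{lem:inject} for the pairs
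$(v_i,f)$, $(v_i,G)$ and $(b_i,F)$. If $w^-(s)>0$, then $s$, $\alpha_1s$, $\alpha_2\alpha_1s$ and $\beta s$ all lie in $Q$.
Lemma~\ref{lem:inject} and Lemma~\ref{lem:compare}(a,b) give
\begin{gather*}
S_{v_i,f}(s)\le B_{v_i,f}(\alpha_1s)\le S_{v_i,G}(\alpha_1s)\le B_{v_i,G}(\alpha_2\alpha_1s)\le\hat v_i(q_i(\alpha_2\alpha_1s)),\\
F(s)-f(s)\le S_{b_i,F}(s)\le B_{b_i,F}(\beta s)\le\hat b_i(p(\beta s)).
\end{gather*}
So by Lemma~\ref{lem:compare}(c),
\[
\hat v_i(p(s))+\hat b_i(p(s))\le\hat v_i(q_i(\alpha_2\alpha_1s))+\hat b_i(p(\beta s)).
\]
Multiply by $w^-(s)$, which is at most $w(\alpha_2\alpha_1s)$ and at most $w(\beta s)$, and integrate.
The maps are injective and preserve measure, and all terms are nonnegative. Hence
\[
\int w^-\,[\hat v_i(p)+\hat b_i(p)]\le\int w\,[\hat v_i(q_i)+\hat b_i(p)].
\]
Rearranging and using~\eqref{eq:w},
\[
\int w\,[\hat v_i(p)-\hat v_i(q_i)]\le\int(w-w^-)[\hat v_i(p)+\hat b_i(p)]\le\frac{10k}K\int\nu_y\,[\hat v_i(p)+\hat b_i(p)].
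\]

\emph{The second term.} Coordinate $j$ of $q_i-p$ equals $\nabla_j(G-F)$ almost everywhere on $Q$.
We sum or integrate by parts. There is no boundary term, as $w$ has compact support, and in case (ii) both $w$ and $G-F$ are Lipschitz.
Since $|d|\le k$,
\[
\int w\;d\cdot(q_i-p)\le\frac{3k}K\int\nu_y\,|G-F|\le\frac{3k}K\int\nu_y\,[\hat v_i(p)+\hat b_i(p)+r_i],
\]
by Lemma~\ref{lem:compare}(d). Adding the two bounds proves the lemma.
\end{pfof}

\subsection{The Variation of the Prices}

Because of overbidding, prices have no a priori bound. However, high prices force a large shortfall.

\begin{lemma}\label{lem:cap}
There are levels $\pi_j\ge0$, where $\pi_j$ depends only on $v$ and $s_{-j}$, such that for all $s\in Q$,
\[
\sum_j\pi_j\le\frac{2\gamma}\ell\,W_v(s)\qquad\text{and}\qquad\sum_j(p_j(s)-\pi_j)^+\le\frac{2\gamma}\ell\,R(s).
\]
\end{lemma}

\begin{proof}
Write $p=p(s)$. In case (i), every $s_j\ge\ell$. Let $\pi\ge0$ minimize $\Psi(\pi)+\frac\ell2|\pi|$.
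The minimum is $W_v(\frac\ell2,\dots,\frac\ell2)\le W_v(s)$ and $\Psi\ge0$, which gives the first bound.
By the submodularity of $\Psi$ and the choice of $\pi$,
\[
\Psi(p)-\Psi(p\wedge\pi)\ge\Psi(p\vee\pi)-\Psi(\pi)\ge-\tfrac\ell2|(p-\pi)^+| .
\]
Also $W_v(s)\le\Psi(p\wedge\pi)+(p\wedge\pi)\cdot s$. So by~\eqref{eq:welfare},
\[
R(s)\ge\Psi(p)-\Psi(p\wedge\pi)+(p-\pi)^+\cdot s\ge\tfrac\ell2|(p-\pi)^+| .
\]

In case (ii), every $s_j\ge\ell/2$. Let $\pi_j=\frac2\ell[W_v(\frac\ell2,s_{-j})-W_v(0,s_{-j})]$, which is at most $\frac2\ell W_v(s)$.
By~\eqref{eq:welfare}, weak duality at $(0,s_{-j})$, and concavity,
\[
R(s)\ge p_js_j+W_v(0,s_{-j})-W_v(s)\ge s_j(p_j-\pi_j).
\]
Thus $(p_j-\pi_j)^+\le2R(s)/\ell$. Now sum over the $m$ goods.
\end{proof}

\begin{pfof}{Lemma~\ref{lem:cov}}
We first show that $c_j$ is close to $s_j$. Let $y_j'$ be the point of $Q_j$ nearest to $y_j$.
Given $y$, the density of $c_j$ at $t\in Q_j$, divided by its density at $y'_j$, lies between
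$e^{-3|t-y'_j|/(2K)}$ and $e^{-|t-y'_j|/(2K)}$. As $Q_j$ has length at least $4K$, the density at $y_j'$ is $O(1/K)$.
So $\Pr[\,|c_j-y'_j|\ge u\mid y\,]=O(e^{-u/(2K)})$. Also $|s_j-y'_j|\le|\xi_j|$, and $\xi_j$ is independent of $s_j$.
Hence $\Pr[\,|c_j-s_j|\ge u\mid s_j\,]=O(e^{-u/(4K)})$, and for all $u\ge0$,
\begin{equation}\label{eq:tail}
\E\big[\,|c_j-s_j|\,\mathbf 1\{|c_j-s_j|\ge u\}\ \big|\ s_j\big]=O\big(Ke^{-u/(8K)}\big).
\end{equation}

The pair $(s_j,c_j)$ is independent of $(s_{-j},c_{-j})$, and $c_{-j}$ is distributed as $s_{-j}$.
So the contribution of good $j$ to $\Gamma$ is
\[
\E\big[(\varphi(s_j)-\varphi(c_j))(c_j-s_j)\big],\qquad\text{where }\varphi(t)=p_j(t,s_{-j}).
\]
Condition on $s_{-j}$, which fixes $\varphi$ and $\pi_j$. Since prices are supergradients of a concave function, $\varphi$ is nonincreasing.
Split it as $\min\{\varphi,\pi_j\}+(\varphi-\pi_j)^+$.

The first part is a mixture, of total weight $\pi_j$, of indicators of half-lines.
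For a half-line with endpoint $t_0$, the integrand is at most $|c_j-s_j|$, and it vanishes unless $|c_j-s_j|\ge|s_j-t_0|$.
By~\eqref{eq:tail} and $\nu_j\le2/L$, its expectation is at most
\[
\frac2L\int O\big(Ke^{-|t-t_0|/(8K)}\big)\,dt=O(K^2/L).
\]
So the first part contributes $O(K^2\pi_j/L)$.

By exchangeability, the second part contributes $2\,\E[(\varphi(s_j)-\pi_j)^+(c_j-s_j)]$.
By~\eqref{eq:tail} with $u=0$, this is at most $O(K)\,\E(\varphi(s_j)-\pi_j)^+$.
Average over $s_{-j}$, sum over $j$, and apply Lemma~\ref{lem:cap}.
\end{pfof}

\paragraph{Comparison with the method of~\cite{CT}}
Like Cole and Tao, and as in the smoothness framework~\cite{Ro,ST}, we prove an inequality for each bid profile and use only
one deviation per bidder. They bound each bidder's influence on prices by a quantity that vanishes with $1/L$, and add up the $N$ errors.
That argument applies to every Walrasian mechanism, so by Theorem~\ref{thm:lower}(iii) it cannot go below $N^{-1/2}$ for binomial supply.
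We use the pricing rule in exactly one place: the summation by parts in Lemma~\ref{lem:local}.

\begin{thebibliography}{99}
\bibitem{CT} R.~Cole and Y.~Tao, ``Large market games with near optimal efficiency,'' in \emph{Proc.\ EC}, 2016. arXiv:1508.07370.
\bibitem{Sw} J.~M. Swinkels, ``Efficiency of large private value auctions,'' \emph{Econometrica}, vol.~69, 2001.
\bibitem{BLNP} M.~Babaioff, B.~Lucier, N.~Nisan, and R.~Paes Leme, ``On the efficiency of the Walrasian mechanism,'' in \emph{Proc.\ EC}, 2014.
\bibitem{FILRS} M.~Feldman, N.~Immorlica, B.~Lucier, T.~Roughgarden, and V.~Syrgkanis, ``The price of anarchy in large games,'' in \emph{Proc.\ STOC}, 2016.
\bibitem{HSV} J.~Hartline, A.~Shah, and M.~von Allmen, ``Robust analysis of first-price auctions with large supply,'' arXiv:2611.10294, 2026.
\bibitem{RSW} A.~Rustichini, M.~A. Satterthwaite, and S.~R. Williams, ``Convergence to efficiency in a simple market with incomplete information,'' \emph{Econometrica}, vol.~62, 1994.
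\bibitem{CS} M.~W. Cripps and J.~M. Swinkels, ``Efficiency of large double auctions,'' \emph{Econometrica}, vol.~74, 2006.
\bibitem{NPV} T.~Nguyen, A.~Peivandi, and R.~Vohra, ``Assignment problems with complementarities,'' \emph{J.\ Economic Theory}, vol.~165, 2016.
\bibitem{MW} P.~Milgrom and M.~Watt, ``A Walrasian mechanism with markups for nonconvex markets,'' \emph{Review of Economic Studies}, 2025.
\bibitem{BM} S.~Bikhchandani and J.~W. Mamer, ``Competitive equilibrium in an exchange economy with indivisibilities,'' \emph{J.\ Economic Theory}, vol.~74, 1997.
\bibitem{GS} F.~Gul and E.~Stacchetti, ``Walrasian equilibrium with gross substitutes,'' \emph{J.\ Economic Theory}, vol.~87, 1999.
\bibitem{Mu} K.~Murota, \emph{Discrete Convex Analysis}. SIAM, 2003.
\bibitem{AM} L.~M. Ausubel and P.~Milgrom, ``Ascending auctions with package bidding,'' \emph{Frontiers of Theoretical Economics}, vol.~1, 2002.
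\bibitem{Mc} R.~J. McCann, ``A convexity principle for interacting gases,'' \emph{Advances in Mathematics}, vol.~128, 1997.
\bibitem{Ro} T.~Roughgarden, ``Intrinsic robustness of the price of anarchy,'' \emph{J.\ ACM}, vol.~62, 2015.
\bibitem{ST} V.~Syrgkanis and \'E.~Tardos, ``Composable and efficient mechanisms,'' in \emph{Proc.\ STOC}, 2013.
\bibitem{BF} J.~Beck and T.~Fiala, ``\,`Integer-making' theorems,'' \emph{Discrete Applied Mathematics}, vol.~3, 1981.
\end{thebibliography}

\appendix
\section{Omitted Proofs}

\subsection{Proofs from Section~\ref{sec:prelim}}

\begin{pfof}{Lemma~\ref{lem:round}}
We use the counting argument of Beck and Fiala~\cite{BF}. Let $\lambda_{ix}=\Pr[z_i=x]$, and suppose that $\phi>0$ of these variables
lie strictly between $0$ and $1$. At most $\phi/2$ bidders own such a fractional variable.
Call good $j$ \emph{heavy} if $x_j$, summed over the fractional variables $\lambda_{ix}$, exceeds $2k$. Fewer than $\phi/2$ goods are heavy.
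So there is a nonzero direction in the fractional variables that preserves each bidder's total probability and the use of each heavy good.
Move forward or backward in this direction until another variable becomes integral, with probabilities that preserve the mean of $\lambda$.
Repeat until $\lambda$ is integral. The use of a good is constant while it is heavy, and rises by at most $2k$ afterwards.
Variables that start at $0$ never change.
\end{pfof}

\subsection{Proofs from Section~\ref{sec:results}}

\begin{pfof}{Corollary~\ref{cor:binom}}
We may take $L=\sqrt N$ and $\ell=N/3$. Let $\eta=1/(10K)$, and let $I_j$ consist of the integers within $\eta N$ of $N/2$.
Consecutive probabilities in $I_j$ differ by a factor of at most $\frac{1+2\eta}{1-2\eta}\le1+\frac1{2K}$.
For large $C'$ we have $\eta N/2\ge2K$. So by Hoeffding's inequality, Assumption~\ref{ass:reg} holds with
$\delta=2me^{-\eta^2N/2}\le N^{-5/2}$.
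With probability at least $\frac12$ every $s_j\ge k$, and then any one bidder can be given her best bundle.
Hence $V\le N\,\E\max_i\bar v_i\le2N\,\TR\le2N\,\OPT$. Now apply Theorem~\ref{thm:regular}.
\end{pfof}

\begin{pfof}{Theorem~\ref{thm:lower}}
In all three examples the unit-demand bidders are truthful. This is a best response by the usual Vickrey argument.
Each good that such a bidder could profitably buy is in effect sold on its own, at the highest losing bid.
After any deviation, and at any Walrasian prices, a copy of good $j$ costs her at least the $n_j$-th highest competing bid.
So we check only the other bidders.
In parts (i) and (ii), let $h=\lfloor k/2\rfloor$ and $\sigma=2/(h+1)$.

\medskip\noindent\emph{Part (i).}
Take $M$ large, and let $T=(M+3)h$ and $\kappa=\lfloor(h+1)/4\rfloor+1\ge k/8$.
Each good has $L$ unit-demand bidders who value only that good, at $4$. The remaining bidders regard all items as identical.
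There are $T$ \emph{small} unit-demand bidders, with values $a_l=\min\{1,l\sigma\}$ for $1\le l\le T$; put $a_l=0$ for $l\le0$.
There are $M$ \emph{large} bidders, who value $h$ items at $3$ each and $h$ further items at $\frac32$ each.
They bid $3$ each for $h$ items, and nothing for more.

Call good $j$ \emph{scarce} if $n_j\in\{0,\dots,L-1\}$, and \emph{abundant} if $n_j=L+Mh+T-l$ with $0\le l<\kappa$.
Let $n$ be uniform over the vectors in which at most one good is abundant and the rest are scarce.
This auction has largeness $L$, and some good is abundant with probability $m\kappa/(L+m\kappa)$.

Whatever a large bidder does, scarce goods cost at least $4$, so she cannot profit from them.
An abundant good has price $a_l\le\frac12$, and she receives $h$ copies.
If she deviates and receives $h+t$ copies, the price is at least $a_{l+t}$, since at a lower price the others demand more than remains.
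For $0<t\le h$ her gain is at most
\[
t\big(\tfrac32-a_{l+t}\big)-h(a_{l+t}-a_l).
\]
If $a_{l+t}<1$, this is at most $t(\frac32-(h+1)\sigma)<0$. If $a_{l+t}=1$, it is at most $(t-h)/2\le0$.
Copies beyond $2h$ add no value. For $t<0$ she loses value $3|t|$ and saves at most $|t|(a_l+h\sigma)<3|t|$.
So the bids form an equilibrium.

When a good is abundant, moving $Mh$ items from small to large bidders gains at least $Mh/2$.
For large $M$ we have $V\le6Mh$. So the loss is at least $\frac{V}{12}\cdot\frac{m\kappa}{L+m\kappa}$, as required.

\medskip\noindent\emph{Part (ii).}
Only good $1$ has value. There are $T=\lceil N/2\rceil-h$ unit-demand bidders, with values $a_l=\min\{4,l\sigma\}$; again $a_l=0$ for $l\le0$.
One large bidder values $h$ copies at $6$ each and $h$ further copies at $2$ each. All other bidders have value $0$.
The large bidder bids $4$ each for $h$ copies, and nothing for more. Ties favor her, and she receives surplus copies up to a total of $2h$.

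Write $n_1=h+T-l$. If $0\le l\le T$, she receives $h$ copies at price $a_l$.
Taking $t\le h$ more gains at most $t(2-a_{l+t})-h(a_{l+t}-a_l)$. This is nonpositive if $a_{l+t}\ge2$, and otherwise it is at most $t(2-(h+1)\sigma)=0$.
Taking $t$ fewer loses value $6t$ and saves at most $t(4+h\sigma)\le6t$.
If $l<0$, she pays nothing, and $t$ further copies of value $2$ would cost her at least $(h+1)t\sigma=2t$ in total.
If $l>T$, she receives every copy at price $4$, and no bid gets her a copy for less. So the bids form an equilibrium.

For $0\le l<h$, moving the copies held by bidders $l+1,\dots,h$ to the large bidder gains
$\sum_{t=l+1}^h(2-t\sigma)=(h-l)(h-l+1)/(h+1)$. These gains sum over $l$ to $h(h+2)/3$.
As $h\le\sqrt N$, each such $l$ has probability $\Omega(N^{-1/2})$. Since $\OPT\le6N$, the claim follows.

\medskip\noindent\emph{Part (iii).}
There are $N/4$ unit-demand bidders for good $1$ and $N/2$ for good $2$, all with value $1$.
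The other $N/4$ bidders, the \emph{players}, want one copy of each good, with additive values.
All players value good $1$ at $2$ and bid $2$ for it. Half of them value good $2$ at $1-\epsilon$ and bid $2$ for it.
The other half value it at $1+\epsilon$ and bid $0$. Here $\epsilon=\epsilon_0/\sqrt N$ for a small constant $\epsilon_0>0$.
The mechanism uses English prices at this bid profile and Dutch prices at every other.

We may restrict attention to $n_1,n_2\in[3N/8,9N/16]$, since the remaining event has exponentially small probability and
a player's gain there is bounded. Whatever one player bids, we then have $p_2=1$, and $p_1=1$ if $n_1\le N/2-2$.
If $n_1=N/2-1$, she can obtain good $1$ only at price $1$.
So a deviation gains at most $2\epsilon$ on good $2$. On good $1$ her current utility is $1$ if $n_1<N/2$ and $2$ otherwise,
and no deviation increases it at any supply.

Suppose her new bid demands, at prices $(1,1)$, some bundle containing good $1$. Then these prices are Walrasian when $n_1=N/2$.
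The Dutch price of good $1$ is then at least $1$, so she loses at least $1$ with probability $\Omega(N^{-1/2})$.
If her new bid demands no such bundle, she loses $1$ whenever $n_1\le N/2-2$, which has constant probability.
For small $\epsilon_0$ and large $N$, neither deviation is profitable.

In this equilibrium, $N/8$ copies of good $2$ go to players of value $1-\epsilon$, while $N/8$ players of value $1+\epsilon$ receive none.
The loss is $\Omega(\epsilon N)=\Omega(\sqrt N)$, and $\OPT=O(N)$.
\end{pfof}

\end{document}
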